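# Sequential Randomized Algorithms Are Optimal for Chance-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much computation is needed to reduce the conservatism of a probabilistic design. A design has conservatism $\alpha>1$ if its probability of violation is at most $\varepsilon$ and its cost does not exceed the chance-constrained optimum at level $\varepsilon/\alpha$. Let $d$ be the number of design variables entering the uncertain constraints. We show that solving and validating about $(\alpha/(\alpha-1))^d$ reduced-size scenario problems achieves conservatism $\alpha$, even if the robust problem is infeasible. The main result is that this rate cannot be improved. This holds unconditionally for algorithms that use a scenario solver as a black box. Under the strong exponential time hypothesis it holds for all algorithms, exactly for several chance constraints and within a factor of four in the exponent for one. Under the exponential time hypothesis, the least conservatism achievable in polynomial time has order exactly $d/\ln d$.

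## I. Introduction

The scenario approach replaces an uncertain convex constraint by finitely many random samples, and the probability of violation of its solution is well understood [2], [3]. Since the sampled problem can be large, Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang [1] proposed solving a sequence of reduced-size problems and testing each candidate on fresh validation samples. Calafiore [4] analyzed the number of repetitions of such a scheme, and Cannon [5] used repetition to obtain tight confidence bounds.

These results certify feasibility. They do not say whether design and validation is a good use of computing time. The constraints to discard could instead be selected greedily or by mixed-integer programming [6], or an entirely different relaxation could be used, and a much cheaper design might result from the same effort. Moreover, [1] leaves open the case where the sampled problems are infeasible.

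We compare all such methods through their *conservatism* $\alpha$. The returned design must have probability of violation at most $\varepsilon$, and it must be as cheap as the best design with probability of violation at most $\varepsilon/\alpha$. At fixed confidence, one scenario problem gives $\alpha$ of order $d$. With

$$\lambda^*(\alpha)\doteq\ln\frac{\alpha}{\alpha-1},$$

the results are the following.

1. A design and validation algorithm achieves conservatism $\alpha$ in $e^{\lambda^*(\alpha)d}$ iterations, up to a polynomial factor. No feasibility or nondegeneracy assumption is needed (Theorem 1).
2. No rule for selecting or discarding scenarios achieves a smaller exponent in the number of solver calls (Theorem 2).
3. Under the strong exponential time hypothesis, no algorithm of any kind achieves a smaller exponent for linear programs with several chance constraints. For a single chance constraint, none achieves an exponent below $\lambda^*(\alpha)/4$ (Theorem 3).
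4. For every $c_0>0$, conservatism $c_0d/\ln d$ is achievable in polynomial time. Under the exponential time hypothesis, $o(d/\ln d)$ is not (Theorem 4).

The principle behind the first result is to resample until no outlier is drawn. It goes back to Prange [7], it gives the $O(d/\ln d)$ approximation for unsatisfied linear equations in [8], and it underlies the bounds on chance-constrained optima in [9]. The main contribution of this paper is the three lower bounds.

Chance-constrained linear programs with random right-hand side are NP-hard [10]. Minimizing the number of violated linear inequalities in $n$ variables is hard within $2^{\log^{1-\eta}n}$ for every $\eta>0$, unless NP has quasi-polynomial algorithms [11], [12]. For the related nearest codeword problem, exponential lower bounds with an unspecified base appear in [13]. Exact bases for approximate subset minimization are obtained in [14], in an oracle model. To our knowledge, neither the exponent nor the polynomial-time threshold was known for chance-constrained optimization.

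The lower bounds rest on the observation that $\lambda^*(\alpha)$ is also the capacity of the additive exponential noise channel [15], with mean input $1$ and mean noise $\alpha-1$. We encode the blocks of a truth assignment by a capacity-achieving code for a discrete version of this channel. Every design is made to be a locally consistent mixture of codewords. A small probability of violation forces the mixture to concentrate on few codewords, and a satisfying assignment can then be extracted. Probabilistically checkable proofs are not used.

## II. Problem Formulation and Preliminaries

Let $\theta\in\Theta\subset\mathbb R^{n_\theta}$ be the design vector and $q\in\mathbb Q$ the random uncertainty. We consider $K\ge1$ specifications $f_j(T_j\theta,q)\le0$, where $T_j\in\mathbb R^{d_j\times n_\theta}$, and we set

$$d\doteq d_1+\dots+d_K .$$

This is the setting of [16], where $d_j$ bounds the support rank. The setting of [1] is $K=1$, $T_1=I$ and $d=n_\theta$.

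**Assumption 1 (Convexity).** The set $\Theta$ is compact and convex, and $f_j(\cdot,q):\mathbb R^{d_j}\to\mathbb R$ is convex for all $j$ and $q$.

As usual, all events considered are assumed measurable.

**Definition 1 (Probability of Violation).** For $j=1,\dots,K$, let $V_j(\theta)\doteq\Pr\{q: f_j(T_j\theta,q)>0\}$.

For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)\in(0,1)^K$, the chance-constrained optimum is

$$J(\varepsilon)\doteq\min\{c^T\theta:\ \theta\in\Theta,\ V_j(\theta)\le\varepsilon_j\text{ for all }j\},\tag{1}$$

with $J(\varepsilon)=\infty$ if the problem is infeasible. A finite minimum is attained, because each $V_j$ is lower semicontinuous.

**Definition 2 (Conservatism).** Consider an algorithm that returns either a point or the answer "infeasible". It *achieves conservatism* $\alpha>1$ with confidence $1-\delta$ if, with probability at least $1-\delta$, both of the following hold.

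- Any returned point is feasible for (1).
- If $J(\varepsilon/\alpha)<\infty$, a point of cost at most $J(\varepsilon/\alpha)$ is returned.

When the confidence is not specified, it is $2/3$.

### A. The Scenario Approach

Given $N_j$ samples for specification $j$, all independent, the scenario problem is

$$\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f_j(T_j\theta,q^{(j,i)})\le0,\qquad i\le N_j,\ j\le K.\tag{2}$$

Ties are broken by the lexicographic order $\prec$ on $(c^T\theta,\theta_1,\dots,\theta_{n_\theta})$, so a feasible problem has a unique solution $\widehat\theta$. We shall work with exponentially small success probabilities, where a union bound over the specifications gives nothing. The following product bound replaces it.

**Lemma 1.** Let Assumption 1 hold. Let the samples for specification $j$ have law $\Pr_j$, and let $\widetilde V_j$ be the probability of violation under $\Pr_j$. Suppose that some $\theta^*\in\Theta$ has $\widetilde V_j(\theta^*)=0$ for all $j$. Then, for all $\tilde\varepsilon_j\in(0,1)$,

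$$\Pr\{\widetilde V_j(\widehat\theta)\le\tilde\varepsilon_j\text{ for all }j\}\ \ge\ \prod_{j=1}^K\Pr\{\mathrm{Bin}(N_j,\tilde\varepsilon_j)\ge d_j+1\}.$$

*Proof.* See Appendix A.

For $K=1$ this is known [3], [17]. For general $K$ it is a variant of the optimal colorful fractional Helly theorem [18], and our proof uses the linear algebra method of [19].

### B. Models of Computation

A *black-box algorithm* knows $c$, $T_j$, $f_j$ and the law of $q$, and has unlimited computing power. It learns about $\Theta$ only by submitting finite sets of scenarios to a solver, which returns the solution of (2) or reports infeasibility. The sets may have any size and may be chosen adaptively. This class contains the algorithms of [1], [4], [5], as well as greedy and exhaustive constraint removal.

To discuss arbitrary algorithms we use *linear instances*, given explicitly by rational data. Here $\mathbb Q$ is a finite list of scenarios with their probabilities, each condition $f_j(\cdot,q)\le0$ is a system of linear inequalities, and

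$$\Theta=\{\theta:\ A\theta+A'\xi\le a_0\text{ for some }\xi\}.$$

The certificate variables $\xi$ do not enter the uncertain constraints and are not counted in $d$. The *size* $S$ of an instance is its bit length plus $\sum_j1/\varepsilon_j$.

We use the standard hypotheses of [20], for randomized algorithms with bounded error. Below, $v$ is the number of Boolean variables.

- **ETH.** For some $\eta>0$, 3-SAT cannot be decided in time $O(2^{\eta v})$.
- **SETH.** For every $\eta>0$ there is $\kappa$ such that $\kappa$-SAT cannot be decided in time $O(2^{(1-\eta)v})$.

## III. Sequential Randomized Algorithm

### A. Design and Validation

The following algorithm alternates the two steps used in [1]. It keeps the design sample size fixed and skips infeasible problems. It also retains the cheapest validated candidate, instead of stopping at the first one.

**Algorithm 1: Sequential Randomized Algorithm with Prescribed Conservatism**

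1. **Initialization.** Given $\varepsilon$, $\delta$ and $\alpha$, set $\beta=1-1/\alpha$, $\gamma=\beta/(d+K+1)$ and
$$p=\frac{\beta^{d+K}}{e\prod_j\big(7\sqrt{d_j+1}\big)},\qquad k_t=\Big\lceil\frac1p\ln\frac2\delta\Big\rceil,$$
$$N_j=\Big\lfloor\frac{d_j+1}{\varepsilon_j}\Big\rfloor,\qquad M_j=\Big\lceil\frac8{\gamma^2\varepsilon_j}\ln\frac{2Kk_t}\delta\Big\rceil .$$
Perform steps 2 and 3 for $k=1,\dots,k_t$.
2. **Design.** Draw $N_j$ fresh samples for each $j$ and solve (2). If it is infeasible, go to the next iteration.
3. **Validation.** Draw $M_j$ fresh samples for each $j$. Accept the candidate if, for every $j$, it violates at most $(1-\gamma/2)\varepsilon_jM_j$ of them.
4. **Exit.** Return the cheapest accepted candidate, or "infeasible" if there is none.

**Theorem 1.** Let Assumption 1 hold. Then Algorithm 1 achieves conservatism $\alpha$ with confidence $1-\delta$.

*Proof.* See Appendix B.

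**Remark 1 (Infeasible Problems).** Neither the robust problem nor the sampled problems are assumed feasible. If $J(\varepsilon/\alpha)<\infty$, the answer "infeasible" has probability at most $\delta$. The size of the design problems depends on neither $\alpha$ nor $\delta$.

### B. Overall Complexity

For fixed $K$, $\alpha$ and $\delta$ we have $k_t=O(d^{K/2}e^{\lambda^*(\alpha)d})$. On a linear instance each iteration takes polynomial time. Moreover, $\beta^{-(d+1)}\le e^{2(d+1)/\alpha}$ for $\alpha\ge2$. These facts give the following statement.

**Corollary 1.** On linear instances, Algorithm 1 has the following properties.

1. There is an absolute constant $C$ such that, for all fixed $\alpha>1$, $K$ and $\lambda>\lambda^*(\alpha)$, it achieves conservatism $\alpha$ in time $O(e^{\lambda d}S^C)$.
2. For $K=1$, $d\ge2$ and any fixed $c_0>0$, it achieves conservatism $\max\{2,c_0d/\ln d\}$ in polynomial time.

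For the $153$ design variables of the disk drive example in [1], the factor $e^{\lambda^*(\alpha)d}$ is about $2.6\times10^3$ at $\alpha=20$, about $10^7$ at $\alpha=10$, and $2^{153}$ at $\alpha=2$. We show next that, in the worst case, this growth is inherent in the problem.

## IV. Optimality of the Sequential Approach

In all the instances constructed below, the uncertain constraints are upper bounds on single variables, and only their right-hand sides are random. The levels $\varepsilon_j$ equal a common rational number $\varepsilon$, independent of $d$.

### A. Black-Box Algorithms

**Theorem 2.** Let $\alpha>1$ be rational and let $0<\lambda<\lambda^*(\alpha)$. For every sufficiently small $\varepsilon$ and all large $d$, every black-box algorithm achieving conservatism $\alpha$ makes at least $e^{\lambda d}$ solver calls in the worst case. This holds already for $K=1$ and $n_\theta=d+1$.

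*Proof.* See Appendix C.

### B. Arbitrary Algorithms

The next theorem is the main result. It places no restriction on how an algorithm uses the problem data. Define

$$\lambda_1(\alpha)\doteq\sup_{a>\alpha}\ \frac{a-\alpha}{a-1}\,\lambda^*(a).$$

**Theorem 3.** Assume SETH. Let $\alpha>1$ be rational and let $C\ge1$.

1. If $0<\lambda<\lambda^*(\alpha)$, there is $K$ such that, for every sufficiently small $\varepsilon$, no randomized algorithm achieves conservatism $\alpha$ in time $O(e^{\lambda d}S^C)$ on linear instances with $K$ chance constraints.
2. If $0<\lambda<\lambda_1(\alpha)$, the same conclusion holds with $K=1$.

*Proof.* See Appendix D.

Together with Corollary 1, part 1 identifies $\alpha/(\alpha-1)$ as the exact base of the exponential, for every rational $\alpha>1$.

**Remark 2 (A Single Chance Constraint).** The choice $a=2\alpha-1$ and concavity of the logarithm give $\lambda_1(\alpha)\ge\lambda^*(\alpha)/4$. The choice $a-1=(\alpha-1)\ln\frac1{\alpha-1}$ gives $\lambda_1(\alpha)/\lambda^*(\alpha)\to1$ as $\alpha\downarrow1$. For fixed $\alpha$ and $K=1$, we obtain the exact exponent only for black-box algorithms.

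### C. Polynomial-Time Algorithms

**Theorem 4.** Assume ETH, and let $g(d)=o(d/\ln d)$. No randomized polynomial-time algorithm achieves conservatism $g(d)$ on linear instances, even with $K=1$ and $\varepsilon=1/64$.

*Proof.* See Appendix E.

Thus repetition and validation improve the guarantee of the one-shot scenario approach by a factor of order $\ln d$. Under ETH, no tractable method improves it by more.

**Remark 3 (Feasible Problems and Approximate Costs).** Theorems 3 and 4 remain true if a design satisfying all scenarios is known, the cost is nonnegative, and the returned cost may exceed $J(\varepsilon/\alpha)$ by any finite factor. This is shown at the end of Appendix E.

**Remark 4 (Origin of the Tools).** The reduction uses the relaxation of Sherali and Adams [21] and rounds it by conditioning, in the spirit of [22]. For $K=1$ it also redistributes code symbols as in [23]. Encoding a witness so that a small superset contains few encodings is an idea used by Umans [24], and list-recoverable codes have been used for the inapproximability of parameterized set cover [25].

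## V. Conclusions

We have shown that solving and validating independent reduced-size scenario problems gives the best worst-case trade-off between computation and conservatism. The optimal effort grows as $(\alpha/(\alpha-1))^d$, and the polynomial-time threshold is $d/\ln d$. For arbitrary algorithms these statements rest on SETH and ETH, respectively.

Two questions remain open. The first is whether $\lambda_1$ can be replaced by $\lambda^*$ in part 2 of Theorem 3. The second is whether Theorems 3 and 4 hold without certificate variables, of which our instances have many.

## Appendix A: Proof of Lemma 1

We may assume $N_j>d_j$ for all $j$, since the bound is otherwise zero. Let $N=\sum_jN_j$, take a large integer $n$, and put $n_j=\lfloor\tilde\varepsilon_jn\rfloor$.

For each position $(j,i)$ in (2), draw a pool of $n$ independent samples from $\Pr_j$. A tuple $\omega\in\{1,\dots,n\}^N$ selects one sample from each pool. Almost surely, every tuple defines a feasible problem, whose solution we denote by $\theta(\omega)$. Call $\omega$ *$j$-bad* if each pool $(j,i)$, $i\le N_j$, contains at least $n_j$ samples violated by $\theta(\omega)$. Call $\omega$ *good* if it is not $j$-bad for any $j$.

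Let $\mathcal F$ be the span of the monomials in the coordinates $\omega_{j,i}$ that have all exponents in $\{0,\dots,n-1\}$ and, for every $j$, at least $d_j+1$ exponents smaller than $n_j$ among the positions $(j,\cdot)$. These monomials are linearly independent on the grid, so

$$\dim\mathcal F=n^N\prod_j\Pr\{\mathrm{Bin}(N_j,n_j/n)\ge d_j+1\}.\tag{3}$$

We claim that any $F\in\mathcal F$ vanishing on the good tuples is zero. Otherwise, choose $\omega$ with $F(\omega)\ne0$ and $\theta(\omega)$ maximal for $\prec$. This tuple is $j$-bad for some $j$.

Let $\Omega$ be the convex set of all $\theta\in\Theta$ with $\theta\prec\theta(\omega)$ that satisfy the selected constraints of the other specifications. In $\mathbb R^{d_j}$, the set $T_j\Omega$ and the $N_j$ selected constraint sets of specification $j$ have empty intersection. By Helly's theorem, some subfamily of at most $d_j+1$ of these sets has empty intersection. It includes $T_j\Omega$, because the other sets all contain $T_j\theta(\omega)$. Hence there is a set $B$ of at most $d_j$ positions $(j,i)$ such that $\theta(\omega')\succeq\theta(\omega)$ whenever $\omega'$ agrees with $\omega$ on $B$ and on the other specifications.

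For each position $(j,i)\notin B$, take $n_j+1$ distinct nodes: $\omega_{j,i}$ and the indices of $n_j$ violated samples in that pool. Apply to $F$, in each of these coordinates, the divided difference of order $n_j$ on these nodes. The result is zero, since every monomial of $\mathcal F$ has degree less than $n_j$ in at least one of these coordinates.

The result is also a nonzero multiple of $F(\omega)$ plus a combination of values $F(\omega')$. Each such $\omega'$ agrees with $\omega$ on $B$ and on the other specifications, and selects a sample violated by $\theta(\omega)$. Thus $\theta(\omega')\succ\theta(\omega)$, and $F(\omega')=0$ by maximality. This gives $F(\omega)=0$, a contradiction.

The number of good tuples is therefore at least $\dim\mathcal F$. By symmetry, $(1,\dots,1)$ is good with probability at least $n^{-N}\dim\mathcal F$. Its solution has the law of $\widehat\theta$ and is independent of the other samples in the pools. If $\widetilde V_j(\widehat\theta)>\tilde\varepsilon_j$, the law of large numbers makes this tuple $j$-bad with conditional probability tending to one. Letting $n\to\infty$ in (3) and using dominated convergence proves the lemma. ∎

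## Appendix B: Proof of Theorem 1

Suppose that $J(\varepsilon/\alpha)$ is finite and attained at $\theta^*$, and let $u_j=V_j(\theta^*)\le\varepsilon_j/\alpha$. Call an iteration *successful* if $\theta^*$ satisfies all its design constraints and $V_j(\widehat\theta)\le(1-\gamma)\varepsilon_j$ for all $j$. A successful candidate costs at most $J(\varepsilon/\alpha)$.

The first of these two events has probability $\prod_j(1-u_j)^{N_j}$. Given this event, the samples are independent, with law $\Pr_j=\Pr(\,\cdot\mid f_j(T_j\theta^*,q)\le0)$. Moreover, $V_j\le u_j+(1-u_j)\widetilde V_j$. Apply Lemma 1 with

$$\tilde\varepsilon_j=\frac{(1-\gamma)\varepsilon_j-u_j}{1-u_j}\in(0,1)$$

and keep the first term of each binomial tail. The probability of success is at least

$$\prod_j\binom{N_j}{d_j+1}\big((1-\gamma)\varepsilon_j-u_j\big)^{d_j+1}\big(1-(1-\gamma)\varepsilon_j\big)^{N_j-d_j-1}\ \ge\ (\beta-\gamma)^{d+K}\prod_j\Pr\{\mathrm{Bin}(N_j,\varepsilon_j)=d_j+1\}.$$

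The last binomial distribution has mode $\lfloor(N_j+1)\varepsilon_j\rfloor=d_j+1$ and variance at most $d_j+1$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $5\sqrt{d_j+1}$ integers. Its mode therefore has probability at least $1/(7\sqrt{d_j+1})$.

Since $(\beta-\gamma)^{d+K}\ge\beta^{d+K}/e$, each iteration succeeds with probability at least $p$. All $k_t$ iterations fail with probability at most $e^{-pk_t}\le\delta/2$.

Now consider validation, whether or not $J(\varepsilon/\alpha)$ is finite. Test $j$ *errs* if it passes a candidate with $V_j>\varepsilon_j$, or rejects one with $V_j\le(1-\gamma)\varepsilon_j$. Given the candidate, at most one of these errors is possible. By the Chernoff bound and the inequality $\mathrm{KL}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$, its probability is at most

$$e^{-\gamma^2\varepsilon_jM_j/8}\le\frac{\delta}{2Kk_t}.$$

So, with probability at least $1-\delta/2$, no test errs. In that case every accepted candidate is feasible for (1), and every successful candidate is accepted. A union bound completes the proof. ∎

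## Appendix C: Proof of Theorem 2

We write $|x|=\sum_ix_i$ and compare vectors coordinatewise. For rational $a>1$ and $\eta\in(0,1/4]$, define

$$D=\Big\lceil\frac{1+1/\eta}{a-1}\Big\rceil,\qquad H=\Big\lceil\frac{aD}\eta\Big\rceil,\qquad\rho=\lambda^*(a)-\frac{4\eta}{a-1}.\tag{4}$$

The following lemma is used in all three lower bounds. Its distribution is a truncated discrete form of the optimal channel input in [15].

**Lemma 2.** For every integer $m\ge4a/\eta^2$ there is a distribution $\pi$ on $\{0,\dots,H\}^m$ such that:

1. $(1-2\eta)Dm\le|x|\le(1+\eta)Dm$ on the support of $\pi$;
2. $\pi\{x:x\le y\}\le2e^{-\rho m}$ for every $y\in\{0,\dots,H\}^m$ with $|y|\le aDm$.

*Proof.* Put

$$\beta_a=1-\frac1a,\qquad r=1-\frac1{(a-1)D},\qquad s=1-\frac1{aD}.$$

Then $0<r<s<1$ and $1/r\le1+\eta$. Let $X_1,\dots,X_m$ be independent with values in $\{0,\dots,H\}$ and $\Pr\{X_i\ge h\}=s^{h-1}/a$ for $1\le h\le H$.

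Since $s^H\le e^{-1/\eta}\le\eta$, we have $\mathbb EX_i=D(1-s^H)\in[(1-\eta)D,D]$. Also $\mathbb EX_i^2\le2aD^2$. By Chebyshev's inequality, $X$ satisfies the bounds in part 1 with probability at least $1-2a/(\eta^2m)\ge1/2$. Let $\pi$ be the law of $X$ conditioned on these bounds.

We have $\Pr\{X_i=0\}=\beta_a$, and $\Pr\{X_i=h\}=\beta_a(s-r)s^{h-1}$ for $1\le h<H$. A telescoping sum and the identity $\beta_ar+1/a=s$ give

$$\mathbb E\big[r^{-X_i}\mathbf 1\{X_i\le h\}\big]=\begin{cases}\beta_a(s/r)^h,&0\le h<H,\\ (s/r)^H,&h=H.\end{cases}$$

If $|y|\le aDm$, at most $\eta m$ coordinates of $y$ equal $H$. Hence

$$\Pr\{X\le y,\ |X|\ge(1-2\eta)Dm\}\le r^{(1-2\eta)Dm}\,\beta_a^{(1-\eta)m}\,(s/r)^{aDm}.$$

Finally,

$$D\ln r\le-\frac1{a-1},\qquad aD\ln\frac sr\le\frac{1+\eta}{a-1},\qquad-\ln\beta_a=\lambda^*(a)\le\frac1{a-1},$$

so this probability is at most $e^{-\rho m}$. Conditioning costs a factor of at most two. ∎

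**The uncertain constraints.** Fix an integer $\Lambda\ge2$. For $z\in\mathbb R^m$, consider the $mH$ inequalities

$$z_i\le\Lambda^{h-1},\qquad i=1,\dots,m,\quad h=1,\dots,H.\tag{5}$$

Let $y(z)_i$ be the number of violated inequalities in coordinate $i$. If $x\in\{0,\dots,H\}^m$ and $\Lambda^x\doteq(\Lambda^{x_i})_i$, then $y(\Lambda^x)=x$.

Put $W=(1+\eta)Dm$. A random scenario imposes one inequality of (5), each with probability $\varepsilon/(\alpha W)$, and imposes nothing with the remaining probability. Since $H\le2aD/\eta$, this defines a distribution whenever

$$\varepsilon\le\frac{\eta\alpha}{2a}.\tag{6}$$

The probability of violation is then

$$V(z)=\frac{\varepsilon\,|y(z)|}{\alpha W}.\tag{7}$$

**The hidden point.** Take $a=(1+\eta)\alpha$, with $\eta$ so small that $\rho>\lambda$. Let $m=d$, $\Lambda=m+3$ and $U=\lfloor\alpha W\rfloor=\lfloor aDm\rfloor$. The design vector is $(z,z_0)$ and the cost is $z_0$. Draw $x^*$ from $\pi$. Let $\Theta$ be the convex hull of $(\Lambda^{x^*},1)$ and of all the *decoys* $(\Lambda^x,0)$ with $x\in\{0,\dots,H\}^m$ and $|x|=U+1$. By (7), $J(\varepsilon/\alpha)<\infty$.

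By Carathéodory's theorem, each point of $\Theta$ is a convex combination in which some generator has weight at least $1/(m+2)>1/\Lambda$. If this generator has exponent vector $x$, then $y(z)\ge x$. Consequently,

$$(z,z_0)\in\Theta,\quad|y(z)|\le U\quad\Longrightarrow\quad x^*\le y(z).\tag{8}$$

A set of scenarios imposes exactly a condition $y(z)\le y$, for some $y\in\{0,\dots,H\}^m$. If $|y|>U$, a decoy is feasible. The solution then lies in the face $z_0=0$ and does not depend on $x^*$. If $|y|\le U$, then by (8) the solver reports infeasibility unless $x^*\le y$.

Fix the random seed of an algorithm making at most $k$ calls. Run it for at most $k$ calls, answering "infeasible" to every call with $|y|\le U$. These calls and the output determine at most $k+1$ vectors $y$ with $|y|\le U$, none depending on $x^*$. If none of them dominates $x^*$, the true run coincides with this one, and it fails by (7) and (8).

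By Lemma 2, the success probability averaged over $x^*$ is at most $2(k+1)e^{-\rho d}$. Confidence $2/3$ therefore requires $k+1\ge e^{\rho d}/3$. Since $\rho>\lambda$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

### A. Rounding Locally Consistent Distributions

Let $\varphi$ be a $\kappa$-CNF formula in $v$ variables, with $\kappa\ge3$. A *local solution of level $\ell$* is a family of probability distributions $\mu_I$ on $\{0,1\}^I$, one for each set $I$ of at most $\ell$ variables, with two properties:

- $\mu_I$ is the marginal of $\mu_{I'}$ whenever $I\subset I'$;
- assignments that falsify a clause whose variables lie in $I$ have $\mu_I$-probability zero.

These conditions are linear. Every event involving at most $\ell$ variables has a well-defined probability, which we denote by $\mu(\cdot)$.

**Lemma 3.** Partition the variables into groups $G_\tau$ of size at most $g_0$. Let $\mu$ be a local solution of level $\ell\ge g_0$, and let $A_\tau\subset\{0,1\}^{G_\tau}$ satisfy $\mu_{G_\tau}(A_\tau)>1-\kappa^{-v}$. If

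$$\sum_\tau\log_2|A_\tau|+g_0+\kappa\le\ell,$$

then $\varphi$ is satisfiable.

*Proof.* Let $\Sigma=\sum_\tau\log_2|A_\tau|$. We build a partial assignment $w$, starting from the empty one. Write $A_\tau(w)$ for the members of $A_\tau$ consistent with $w$. After $n$ variables have been assigned, we maintain

$$\mu(w)\ge\kappa^{-n},\qquad A_\tau(w)\ne\emptyset\text{ for all }\tau,\qquad\sum_\tau\log_2|A_\tau(w)|\le\Sigma-n.$$

In particular $n\le\Sigma$, so every event used below involves at most $\ell$ variables.

Suppose that an unassigned variable, in group $G_\tau$, takes each of its two values with conditional probability at least $1/\kappa$ given $w$. Extend $w$ to $w'$ by a value that leaves at most half of $A_\tau(w)$. Then $\mu(w')\ge\kappa^{-n-1}\ge\kappa^{-v}$, which exceeds the probability of the complement of $A_\tau$. Hence $A_\tau(w')\neq\emptyset$. The other lists do not change, so the three conditions are preserved.

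When no such variable remains, every variable has a value of conditional probability greater than $1-1/\kappa$. Assign these values. For any clause, a union bound shows that its variables take these values simultaneously with positive probability. The clause is therefore satisfied. ∎

### B. The Reduction

The parameters are $\alpha$, numbers $a,\eta$ with $\rho>0$ in (4), a level $\varepsilon$ satisfying (6), a rational $\zeta\in(0,1/2)$, and integers $t\ge u\ge1$. Set

$$R=\lceil4t/\zeta\rceil,\qquad\ell=\lfloor\zeta v\rfloor .$$

Throughout, $v$ is large.

*Step 1: Blocks.* After adding $O(1)$ dummy variables, write $v=R^tub_0$. Split the variables into groups $G_\tau$ of size $ub_0$, indexed by $\tau\in\{1,\dots,R\}^t$.

Regard an assignment of $G_\tau$ as a polynomial of degree less than $u$ over the field with $2^{b_0}$ elements, and evaluate it at $t$ fixed distinct points. Any $u$ of the resulting symbols determine the assignment. Send the $l$th symbol to block $\tau_l$. Each block $j\in\{1,\dots,R\}$ receives a message of

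$$b=tR^{t-1}b_0=\frac{tv}{uR}$$

bits. This message depends only on the union $I_j$ of the groups that send a symbol to $j$, and $|I_j|\le tv/R\le\ell$. When $t=u=1$, this step simply cuts the assignment into $R$ pieces.

*Step 2: The code.* Put

$$m=\Big\lceil\frac{(b+1)\ln2}\rho\Big\rceil,\qquad L=\lceil m\log_2(H+1)\rceil+5 .$$

Since $m\ge(a-1)b\ln2$, Lemma 2 applies for large $v$. Assign to each of the $2^b$ messages an independent codeword drawn from $\pi$.

Fix $y\in\{0,\dots,H\}^m$ with $|y|\le aDm$. Each codeword is dominated by $y$ with probability at most $2e^{-\rho m}\le2^{-b}$. So more than $L$ messages have dominated codewords with probability at most $1/(L+1)!\le2^{-L}$. There are at most $(H+1)^m$ vectors $y$. Thus, with probability at least $31/32$,

$$\text{every }y\text{ with }|y|\le aDm\text{ dominates the codewords of at most }L\text{ messages.}\tag{9}$$

Codewords are generated by rejection sampling. Capping the number of trials and using finite precision, we keep the total failure probability below $1/16$.

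Write $x_j(w)$ for the codeword of the message that block $j$ receives under the assignment $w$.

*Step 3: The set $\Theta$.* Let $\Lambda=4um\kappa^v$. The set $\Theta$ consists of all $\theta=(z_1,\dots,z_R)$ for which there is a local solution $\mu$ of level $\ell$ with

$$z_j=\sum_{w\in\{0,1\}^{I_j}}\mu_{I_j}(w)\,\Lambda^{x_j(w)}\in\mathbb R^m,\qquad j=1,\dots,R.\tag{10}$$

The entries of $\mu$ are the certificate variables. The cost is zero.

*Step 4: The chance constraints.* In the *separate version*, $K=R$, and specification $j$ imposes the random inequality (5) on $z_j$. In the *pooled version*, $K=1$, and the inequality is imposed on a uniformly random block. By (7), the respective probabilities of violation are

$$V_j(\theta)=\frac{\varepsilon\,|y(z_j)|}{\alpha W},\qquad V(\theta)=\frac{\varepsilon}{\alpha WR}\sum_j|y(z_j)|.\tag{11}$$

In both versions,

$$d=n_\theta=Rm\le\Big(\frac{tv}u+R\Big)\frac{\ln2}\rho+R.\tag{12}$$

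There are at most $2^{(h_2(\zeta)+\zeta)v}$ certificate variables, where $h_2$ is the binary entropy. The coefficients have $O(H\log\Lambda)$ bits. Hence, for an absolute constant $C_0$ and large $v$, both the size and the construction time are at most

$$\big(2^{(h_2(\zeta)+\zeta)v}\,mH\big)^{C_0}.\tag{13}$$

Call block $j$ *light* at $\theta$ if $|y(z_j)|\le aDm$.

**Lemma 4.** Suppose that (9) holds and that

$$uR^t\log_2L+\kappa+1\le\zeta v/2.\tag{14}$$

1. If $\varphi$ is satisfiable, then $J(\varepsilon/\alpha)<\infty$ in both versions.
2. Every $\theta\in\Theta$ has $|y(z_j)|\ge(1-2\eta)Dm$ for all $j$.
3. Suppose that, at some $\theta\in\Theta$, at most a fraction $\zeta/4$ of the tuples $\tau$ have fewer than $u$ light entries. Then $\varphi$ is satisfiable.

*Proof.* For part 1, let $\mu$ be concentrated on a satisfying assignment $w$. Then $|y(z_j)|=|x_j(w)|\le W$, and (11) applies.

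Now take any $\theta\in\Theta$ with certificate $\mu$, and let $y=y(z_j)$. If $y_i<H$, then $z_{j,i}\le\Lambda^{y_i}$. Markov's inequality in (10) gives $\mu\{x_j(w)_i>y_i\}\le1/\Lambda$. If $y_i=H$, this probability is zero. Therefore

$$\mu\{x_j(w)\not\le y(z_j)\}\le m/\Lambda<1.\tag{15}$$

In particular $y(z_j)$ dominates a codeword, which proves part 2.

For part 3, consider a tuple $\tau$ with at least $u$ light entries, and select $u$ such positions $l$. By (9) and (15), the $l$th symbol of $G_\tau$ lies in a list of at most $L$ values, except with probability at most $m/\Lambda$. The $u$ selected symbols determine the assignment of $G_\tau$. So there is a list $A_\tau$ of at most $L^u$ assignments whose complement has probability at most $um/\Lambda<\kappa^{-v}$.

For the remaining tuples, take $A_\tau=\{0,1\}^{G_\tau}$. Then

$$\sum_\tau\log_2|A_\tau|\le uR^t\log_2L+\zeta v/4 .$$

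Each group has $v/R^t\le\zeta v/4$ variables. By (14), Lemma 3 applies. ∎

### C. Choice of the Parameters

In this subsection $a$, $\eta$, $\zeta$, $t$ and $u$ are constants, chosen independently of $\kappa$. Then $L=O(v)$, so (14) holds for large $v$.

*Part 1.* Use the separate version with $t=u=1$ and $a=(1+\eta)\alpha$, where $\eta$ is so small that $\rho>\lambda$. If $J(\varepsilon)<\infty$, then by (11) all blocks are light at some point of $\Theta$. By Lemma 4,

$$\varphi\text{ satisfiable}\ \Rightarrow\ J(\varepsilon/\alpha)<\infty,\qquad\varphi\text{ unsatisfiable}\ \Rightarrow\ J(\varepsilon)=\infty.\tag{16}$$

An algorithm achieving conservatism $\alpha$ therefore decides satisfiability, according to whether it returns a point. The error probability is at most $1/3+1/16<1/2$, and a constant number of repetitions reduces it to $1/3$.

If the algorithm runs in time $O(e^{\lambda d}S^C)$, then by (12) and (13) the total time is at most

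$$2^{[\lambda/\rho+CC_0(h_2(\zeta)+\zeta)+o(1)]v}.$$

Choose $\zeta$ so that $\lambda/\rho+CC_0(h_2(\zeta)+\zeta)<1$. This fixes $K=R$. The resulting saving over $2^v$ is the same for every $\kappa$, which contradicts SETH.

*Part 2.* Use the pooled version, and define

$$\sigma_0=\frac{a-(1+\eta)\alpha}{a-1+2\eta}.$$

Since $\lambda<\lambda_1(\alpha)$, we can choose rational $a>\alpha$, $\eta$ and $\sigma\in(0,\sigma_0)$ with $\sigma\rho>\lambda$. Next choose $\zeta$ so that

$$\frac{\lambda}{\sigma\rho}+CC_0(h_2(\zeta)+\zeta)<1.\tag{17}$$

Finally choose $t$ so that $u=\sigma t$ is an integer and $e^{-2t(\sigma_0-\sigma)^2}\le\zeta/4$.

Suppose that $\theta\in\Theta$ has $V(\theta)\le\varepsilon$, and let $\sigma'$ be its fraction of light blocks. By (11) and part 2 of Lemma 4,

$$(1-\sigma')a+\sigma'(1-2\eta)\le(1+\eta)\alpha,$$

that is, $\sigma'\ge\sigma_0$. By Hoeffding's inequality, a uniformly random tuple has fewer than $u$ light entries with probability at most $\zeta/4$. Hence (16) holds again.

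By (12) and (13), satisfiability is now decided in time $2^{(E+o(1))v}$, where $E<1$ is the left-hand side of (17). This contradicts SETH. ∎

## Appendix E: Proof of Theorem 4

Suppose that an algorithm achieves conservatism $g(d)=o(d/\ln d)$ in time $O(S^C)$. We use the pooled reduction with $\kappa=3$, and let $\alpha$ grow with $v$.

Fix a rational $\zeta\in(0,1/2)$ and an even $t$ with $e^{-2t/25}\le\zeta/4$. Put $u=t/2$, $R=\lceil4t/\zeta\rceil$ and $\nu=\zeta/(8uR^t)$, and take

$$\alpha=2^{\lceil\nu v\rceil},\qquad a=4\alpha,\qquad\eta=\frac18,\qquad\varepsilon=\frac1{64}.$$

Condition (6) holds. For large $v$ we have $D=1$, $H=32\alpha$ and $\sigma_0>0.7$. Moreover,

$$\rho\ge\frac1a-\frac1{2(a-1)}\ge\frac1{10\alpha},\qquad m\ge(a-1)b\ln2\ge\frac{4a}{\eta^2},$$

so Lemma 2 applies. By (12) and the bound on $m$,

$$\alpha\le d\le15\alpha v .$$

Also $L=O(\alpha v^2)$, so $\log_2L\le2\nu v$ and (14) holds. The argument of part 2 in Appendix D, with $\sigma=1/2$, gives (16).

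Since $\ln d\ge\nu v\ln2$, we have

$$\frac d{\ln d}\le\frac{15}{\nu\ln2}\,\alpha .$$

Thus $g(d)\le\alpha$ for large $v$, and the algorithm achieves conservatism $\alpha$ on these instances.

By (13), together with $mH=O(\alpha^2v)$ and $\nu\le\zeta$, it decides 3-SAT in time

$$2^{[CC_0(h_2(\zeta)+3\zeta)+o(1)]v}.$$

As $\zeta$ is arbitrary, this contradicts ETH. ∎

*Proof of Remark 3.* If $\Theta$ is empty, which one linear program detects, then $\varphi$ is unsatisfiable. Otherwise replace $\Theta$ by

$$\{((1-z_0)\theta,\ z_0):\ \theta\in\Theta,\ 0\le z_0\le1\},$$

with cost $z_0$. This set is described by giving each $\mu_I$ total mass $1-z_0$. The point $(0,1)$ satisfies every scenario, and $J(\varepsilon/\alpha)=0$ if $\varphi$ is satisfiable.

For a point with $z_0\le1/2$, inequality (15) holds with $2m/\Lambda$ in place of $m/\Lambda$. Since $2um/\Lambda<\kappa^{-v}$, the proof of Lemma 4 is otherwise unchanged. Hence, if $\varphi$ is unsatisfiable, every point feasible for (1) costs more than $1/2$. Any finite multiplicative guarantee on the cost distinguishes the two cases. ∎
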